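\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cn}{c_{\mathrm{n}}}
\newcommand{\cs}{c_{\mathrm{s}}}
\newcommand{\co}{c_{\mathrm{o}}}
\newcommand{\kn}{k_{\mathrm{n}}}
\newcommand{\ks}{k_{\mathrm{s}}}
\newcommand{\pmax}{\phi_{\max}}
\newcommand{\hmax}{h_{\max}}
\newcommand{\dmax}{d_{\max}}
\newcommand{\wmax}{w_{\max}}
\newcommand{\ubmax}{\bar u_{\max}}
\newcommand{\ninf}[1]{\|#1\|_\infty}

\title{A Short Proof of the Contractivity Test for\\
Neural-Synaptic Networks with Hebbian Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

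\begin{abstract}
This note concerns Hopfield and firing-rate networks whose synapses follow a Hebbian or an Oja-like rule. For bounded stimuli and a bounded non-negative activation function with slope in $[0,1]$, Centorrino, Bullo and Russo proved that these networks contract on an invariant box once the decay rates pass an explicit test. Their theorem gives an explicit rate in a weighted $\ell_p$ combination of two maximum norms, for each $p\in[1,\infty]$. We give a short, self-contained proof with the same test, norms and rate. After one rescaling, the bounds on the neural and on the synaptic perturbation have the same decay term and the same forcing term, and the latter is a multiple of their weighted average. The theorem then follows, for all $p$ at once, from the triangle inequality and the fact that an average is at most the corresponding $p$-mean.
\end{abstract}

\section{Introduction}
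In a recurrent network with Hebbian learning, the weights drive the neurons and the neurons in turn modify the weights. It is natural to ask when this feedback loop forgets its initial state. Contraction theory~\cite{LS} gives a strong form of this property: any two trajectories approach each other exponentially, and periodic stimuli produce an asymptotically periodic response~\cite{RBS10}.

Centorrino, Bullo and Russo~\cite{CBR} answered the question for networks with bounded stimuli and a bounded non-negative activation function with slope in $[0,1]$. Their main theorem~\cite[Theorem~11]{CBR} states that a Hopfield network with Hebbian synapses is contracting on an invariant box if
\begin{equation}\label{eq:test}
\cn\cs>3\dmax\hmax\pmax^2+\dmax\ubmax .
\end{equation}
Here $\cn$ and $\cs$ are the decay rates of neurons and synapses, $\dmax$ is the largest in-degree, and $\hmax$, $\pmax$, $\ubmax$ bound the learning coefficients, the activation function and the synaptic stimuli. The theorem provides one norm for each $p\in[1,\infty]$ and a rate in closed form. Our aim is to derive all of this directly from the definition of contractivity.

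\subsection{Related Literature}
Networks with adapting synapses were studied with a Lyapunov function in~\cite{DH} and with Euclidean contraction in~\cite{KLSM}. The non-Euclidean analysis was announced in~\cite{CBR22} and proved in~\cite{CBR}. For fixed weights, see~\cite{DPB} and the recent work~\cite{GPKB}.

The proof in~\cite{CBR} reduces the Jacobian to a $2\times2$ Metzler comparison matrix and rests on three general results:
\begin{enumerate}[label=(\alph*),noitemsep]
\item the logarithmic norm of a block matrix is at most that of its aggregate Metzler majorant~\cite{Strom,RBS13};
\item logarithmic norms induced by monotonic norms are monotone on Metzler matrices;
\item for an irreducible Metzler matrix, diagonal weights built from the left and right Perron vectors make the $\ell_p$ logarithmic norm equal to the spectral abscissa~\cite{SW,PV}; see also~\cite{DPB}.
\end{enumerate}
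A Hurwitz test and a computation of the spectral abscissa complete the argument for each model. One can instead invoke a general theorem on interconnections, as in~\cite{DJB}, \cite[Theorem~3.22]{Bullo} or \cite[Proposition~3]{OBM}. These theorems also depend on results about optimal norms for Metzler matrices, and as stated they supply some norm rather than one for each $p$. We know of no earlier proof of the full statement that avoids this machinery.

\subsection{Contributions}
The note makes two contributions.
\begin{enumerate}[label=(\roman*)]
\item We prove the main theorem of~\cite{CBR} under its original hypotheses, including the invariance of the box (Theorem~\ref{thm:main}). The proof uses none of (a)--(c) and no other cited result. The contraction rate is the smaller root of a quadratic, and the idea is to write the estimates in terms of the \emph{larger} root. The neural and synaptic estimates then take the same form, and a single line combines them for every $p\in[1,\infty]$.
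\item We obtain the tests of~\cite{CBR} for the firing-rate and Oja-like variants by changing two constants in that proof (Theorem~\ref{thm:other}).
\end{enumerate}
The models, the statements and the constants in estimate~\eqref{eq:gains} are due to~\cite{CBR}, and our norms are multiples of those given by (c). Bounding $I+\tau J$ block by block is a standard device, which also underlies (a). The decomposition~\eqref{eq:key} is modeled on the familiar fact that the generator of a two-state Markov chain is a multiple of an averaging operator minus the identity. What we add is the use of this decomposition in place of the theory of Metzler matrices.

\section{Mathematical Background}
We write $\ninf{v}=\max_i|v_i|$ and $1/\infty=0$. For $\eta\in\R^2_{>0}$ and $p\in[1,\infty]$, let $\|v\|_{p,[\eta]}=\|(\eta_1v_1,\eta_2v_2)\|_p$. A norm is \emph{monotonic} if it is a non-decreasing function of the absolute values of the coordinates.

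\subsection{Contraction Theory}
A vector norm induces an operator norm and a \emph{logarithmic norm}
\begin{equation}\label{eq:mu}
\mu(J)=\lim_{\tau\to0^+}\frac{\|I+\tau J\|-1}{\tau}.
\end{equation}
\begin{definition}
Let $C$ be a convex, forward invariant set of a differential equation. The equation is \emph{strongly infinitesimally contracting} on $C$ with rate $\lambda>0$ if its Jacobian $J$ satisfies $\mu(J)\le-\lambda$ at all points of $C$ and all times $t\ge0$.
\end{definition}
The distance between two solutions in $C$ then decays at least as fast as $\mathrm{e}^{-\lambda t}$; see~\cite{RBS10}.

\subsection{Weighted Means}
Given weights $\alpha,\beta>0$, the $p$-mean of two numbers is
\[
M_p(X,Y)=\Bigl(\frac{\alpha|X|^p+\beta|Y|^p}{\alpha+\beta}\Bigr)^{1/p}\quad(1\le p<\infty),
\qquad M_\infty(X,Y)=\max\{|X|,|Y|\}.
\]
It is a weighted $\ell_p$ norm on $\R^2$, hence monotonic. For $X,Y\ge0$ it satisfies
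\begin{equation}\label{eq:mean}
M_p(1,1)=1,\qquad \alpha X+\beta Y\le(\alpha+\beta)\,M_p(X,Y).
\end{equation}
The inequality is the convexity of $s\mapsto s^p$ when $p<\infty$, and is clear when $p=\infty$.

\section{Modeling}
We write the models of~\cite{CBR} in coordinates. There are $n$ neurons and a set $E$ of $m$ synapses, where $(i,j)\in E$ carries a signal from $j$ to $i$ with weight $w_{ij}$. For fixed $i$, the sum $\sum_j$ runs over the $j$ with $(i,j)\in E$, and $\dmax$ is the largest number of terms in such a sum.

\subsection{Neural Dynamics}
The Hopfield and the firing-rate equations, with decay rate $\cn>0$, are respectively
\begin{align}
\dot x_i&=-\cn x_i+\sum_j w_{ij}\phi(x_j)+u_i(t),\label{eq:H}\\
\dot x_i&=-\cn x_i+\phi\Bigl(\sum_j w_{ij}x_j+u_i(t)\Bigr).\label{eq:F}
\end{align}

\subsection{Synaptic Dynamics}
Each weight obeys
\begin{equation}\label{eq:S}
\dot w_{ij}=h_{ij}\phi(x_i)\phi(x_j)-\bigl(\cs+\co\phi(x_i)^2\bigr)w_{ij}+\bar u_{ij}(t),\qquad(i,j)\in E,
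\end{equation}
with $\cs>0$ and $\co\ge0$. The constants $h_{ij}\ne0$ may have either sign, and $\hmax=\max|h_{ij}|$.

\subsection{Coupled Models and Assumptions}
Equations~\eqref{eq:H} and~\eqref{eq:S} form the \emph{Hopfield-Hebbian} model if $\co=0$ and the \emph{Hopfield-Oja} model if $\co>0$. Using~\eqref{eq:F} in place of~\eqref{eq:H} gives the \emph{firing-rate-Hebbian} and \emph{firing-rate-Oja} models. As in~\cite{CBR}, $\phi$ is continuously differentiable, the stimuli are continuous, and the assumptions are
\begin{enumerate}[label=(A\arabic*),leftmargin=1.6cm,noitemsep]
\item $0\le\phi\le\pmax$;
\item $0\le\phi'\le1$;
\item $|u_i(t)|\le u_{\max}$ for all $i$ and $t$;
\item $|\bar u_{ij}(t)|\le\ubmax$ for all $(i,j)\in E$ and $t$.
\end{enumerate}
Only these bounds are used below, so the neural and synaptic equations may have different activation functions that satisfy them.

\section{Dynamical Properties of the Models}
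We first check that a box is invariant and then prove contractivity on it.

\subsection{Invariant Boxes}
Set
\[
\wmax=\frac{\hmax\pmax^2+\ubmax}{\cs},\qquad
x_{\max}=\frac{u_{\max}+\dmax\pmax\wmax}{\cn},\qquad
\nu_{\max}=\frac{\pmax}{\cn}.
\]
Let $\mathcal W\subset\R^m$ and $\mathcal X,\mathcal V\subset\R^n$ be the closed $\ell_\infty$ balls about the origin with these respective radii.

\begin{lem}[Forward invariance]\label{lem:box}
Assume \textup{(A1)} and \textup{(A4)}. Then $\mathcal V\times\mathcal W$ is forward invariant for the firing-rate models. If \textup{(A3)} also holds, then $\mathcal X\times\mathcal W$ is forward invariant for the Hopfield models.
\end{lem}
\begin{proof}
Suppose that $\dot v=-\gamma(t)v+r(t)$ with $\gamma\ge c>0$ and $|r|\le cR$. Whenever $|v|>R$ we have $v\dot v\le-c|v|(|v|-R)<0$, so $v$ cannot leave $[-R,R]$. Apply this first to each $w_{ij}$, with $(c,R)=(\cs,\wmax)$. Then apply it to each $x_i$, with $(c,R)=(\cn,x_{\max})$ for~\eqref{eq:H} and $(c,R)=(\cn,\nu_{\max})$ for~\eqref{eq:F}.
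\end{proof}

\subsection{Contractivity of the Models}
For each model the rate has the form
\begin{equation}\label{eq:rate}
\lambda=\frac{a+\cs-\sqrt{(a-\cs)^2+4\kn\ks}}{2},\qquad a=\cn-\dmax\wmax,
\end{equation}
with two gains $\kn,\ks$ given in the statements. Remark~\ref{rem:same} checks that this is the rate of~\cite{CBR}. If $E$ is empty or $\pmax=0$, the Jacobian is diagonal with entries $-\cn$ or $-\cs$, while $\lambda=\min\{a,\cs\}$, so both theorems below hold for any $\eta$. In the proofs we may therefore assume $\kn,\ks>0$.

\begin{thm}[Hopfield-Hebbian model; {\cite[Theorem~11]{CBR}}]\label{thm:main}
Assume \textup{(A1)--(A4)} and~\eqref{eq:test}. For every $p\in[1,\infty]$ there is $\eta\in\R^2_{>0}$ such that the Hopfield-Hebbian model is strongly infinitesimally contracting on $\mathcal X\times\mathcal W$ in the norm $\|(\ninf{x},\ninf{w})\|_{p,[\eta]}$. The rate is~\eqref{eq:rate} with
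\[
\kn=\dmax\pmax,\qquad \ks=2\hmax\pmax .
\]
\end{thm}

\begin{proof}
The box is convex, and it is invariant by Lemma~\ref{lem:box}. Let $J$ be the Jacobian at a point $(x,w)$ of the box. For $z=(\xi,\omega)\in\R^n\times\R^m$, the vector $z^+=(I+\tau J)z$ has coordinates
\begin{align*}
\xi_i^+&=(1-\tau\cn)\xi_i+\tau\sum_j\bigl(w_{ij}\phi'(x_j)\xi_j+\phi(x_j)\omega_{ij}\bigr),\\
\omega_{ij}^+&=(1-\tau\cs)\omega_{ij}+\tau h_{ij}\bigl(\phi'(x_i)\phi(x_j)\xi_i+\phi(x_i)\phi'(x_j)\xi_j\bigr).
\end{align*}
For $0<\tau\le1/\max\{\cn,\cs\}$, assumptions (A1), (A2) and the bound $|w_{ij}|\le\wmax$ give
\begin{equation}\label{eq:gains}
\begin{aligned}
\ninf{\xi^+}&\le(1-\tau a)\ninf{\xi}+\tau\kn\ninf{\omega},\\
\ninf{\omega^+}&\le(1-\tau\cs)\ninf{\omega}+\tau\ks\ninf{\xi}.
\end{aligned}
\end{equation}

Condition~\eqref{eq:test} says that $a\cs>\kn\ks$. Hence the quadratic $(s-a)(s-\cs)-\kn\ks$ is positive at $0$ and negative at the positive numbers $a$ and $\cs$. Its smaller root, which is~\eqref{eq:rate}, is thus positive, and its larger root $\Lambda=a+\cs-\lambda$ exceeds $a$ and $\cs$. The numbers $\alpha=\Lambda-a$ and $\beta=\Lambda-\cs$ satisfy
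\[
\alpha,\beta>0,\qquad\alpha\beta=\kn\ks,\qquad\alpha+\beta=\Lambda-\lambda .
\]
With these weights define
\[
\|z\|=M_p(X,Y),\qquad\text{where}\quad X=\ninf{\xi},\quad Y=\frac{\kn}{\beta}\ninf{\omega}.
\]
This is the norm in the statement with $\eta=(\alpha+\beta)^{-1/p}\bigl(\alpha^{1/p},\,\kn\beta^{1/p-1}\bigr)$.

Let $X^+,Y^+$ be the corresponding quantities for $z^+$. Substituting $a=\Lambda-\alpha$ and $\cs=\Lambda-\beta$ turns~\eqref{eq:gains} into
\begin{equation}\label{eq:key}
\begin{aligned}
X^+&\le(1-\tau\Lambda)X+\tau(\alpha X+\beta Y),\\
Y^+&\le(1-\tau\Lambda)Y+\tau(\alpha X+\beta Y).
\end{aligned}
\end{equation}
The last term is the same in both lines. If also $\tau\le1/\Lambda$, then monotonicity of $M_p$, the triangle inequality and~\eqref{eq:mean} yield
\[
\|z^+\|\le(1-\tau\Lambda)\|z\|+\tau(\alpha X+\beta Y)
\le\bigl(1-\tau\Lambda+\tau(\alpha+\beta)\bigr)\|z\|=(1-\tau\lambda)\|z\|.
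\]
So $\|I+\tau J\|\le1-\tau\lambda$ for all small $\tau>0$, and $\mu(J)\le-\lambda$ by~\eqref{eq:mu}.
\end{proof}

The other three models differ only in the two gains.

\begin{thm}[Firing-rate and Oja models; {\cite[Theorems~12--14]{CBR}}]\label{thm:other}
Consider the firing-rate-Hebbian, Hopfield-Oja or firing-rate-Oja model. Assume \textup{(A1)}, \textup{(A2)}, \textup{(A4)} and, in the Hopfield case, \textup{(A3)}. Set
\[
\kn=\begin{cases}\dmax\pmax&\text{for~\eqref{eq:H}},\\ \dmax\pmax/\cn&\text{for~\eqref{eq:F}},\end{cases}
\qquad \ks=2\pmax(\hmax+\co\wmax),
\]
and suppose that
\begin{equation}\label{eq:test2}
\cn\cs>\dmax(\hmax\pmax^2+\ubmax)+\kn\ks .
\end{equation}
For every $p\in[1,\infty]$ there is $\eta\in\R^2_{>0}$ such that the model is strongly infinitesimally contracting on its box from Lemma~\ref{lem:box}, in the norm $\|(\ninf{x},\ninf{w})\|_{p,[\eta]}$, with rate~\eqref{eq:rate}.
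\end{thm}

\begin{proof}
Condition~\eqref{eq:test2} again says that $a\cs>\kn\ks$. After~\eqref{eq:gains}, the previous proof uses nothing else about the model, so it suffices to verify~\eqref{eq:gains} for small $\tau$. The Hopfield neurons were treated above. For~\eqref{eq:F},
\[
\xi_i^+=(1-\tau\cn)\xi_i+\tau\,\phi'\Bigl(\sum_jw_{ij}x_j+u_i\Bigr)\sum_j\bigl(w_{ij}\xi_j+x_j\omega_{ij}\bigr),
\]
and the first line of~\eqref{eq:gains} follows from (A2), $|w_{ij}|\le\wmax$ and $|x_j|\le\pmax/\cn$. For~\eqref{eq:S},
\begin{align*}
\omega_{ij}^+={}&\bigl(1-\tau\cs-\tau\co\phi(x_i)^2\bigr)\omega_{ij}-2\tau\co w_{ij}\phi(x_i)\phi'(x_i)\xi_i\\
&+\tau h_{ij}\bigl(\phi'(x_i)\phi(x_j)\xi_i+\phi(x_i)\phi'(x_j)\xi_j\bigr).
\end{align*}
If $\tau\le1/(\cs+\co\pmax^2)$, the coefficient of $\omega_{ij}$ lies in $[0,1-\tau\cs]$. The remaining terms sum to at most $\tau\ks\ninf{\xi}$ in absolute value. This is the second line of~\eqref{eq:gains}.
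\end{proof}

\begin{rem}[Agreement with the original statements]\label{rem:same}
Inserting the gains into~\eqref{eq:test2} gives the three corresponding tests of~\cite{CBR}. The rates there are expressed through the constants $g=a\cs-\kn\ks$ and $\tilde c=\cs^2+\kn\ks$. Since $\tilde c+g=\cs(a+\cs)$, formula~\eqref{eq:rate} is
\[
\lambda=\frac{\tilde c+g-\sqrt{(\tilde c+g)^2-4g\cs^2}}{2\cs}.
\]
Two signs need care when comparing with the arXiv version of~\cite{CBR}. Its displayed rates are the negative numbers $-\lambda$, while its numerical example reports $\lambda$. Also, its Hopfield-Oja constant $g$ is printed with a term $+\dmax\ubmax$, whereas its own test and comparison matrix give $-\dmax\ubmax$, as here.
\end{rem}

\begin{rem}[The norm on the weights]
Following the proof in~\cite{CBR}, we measured $\omega$ by its largest entry. The statements there write $\ninf{W}$ for the weight matrix, which could also mean $\max_i\sum_j|w_{ij}|$. For that norm the same coordinate formulas give~\eqref{eq:gains} with gains $\kn/\dmax$ and $\dmax\ks$. The product is unchanged, so both theorems hold under this reading too.
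\end{rem}

\begin{rem}[Why the larger root helps]
The comparison matrix of~\cite{CBR} has rank one after a shift by $\Lambda$:
\[
\begin{bmatrix}-a&\kn\\ \ks&-\cs\end{bmatrix}+\Lambda I
=\begin{bmatrix}1\\ \beta/\kn\end{bmatrix}\begin{bmatrix}\alpha&\kn\end{bmatrix}.
\]
This is why a single scalar forces both lines of~\eqref{eq:key}. The problem of optimally scaling an $\ell_p$ logarithmic norm, which (c) solves in general, reduces here to bounding one average.
\end{rem}

\section{Numerical Example}
The six-neuron Hopfield-Hebbian example of~\cite{CBR} uses $\cn=3.6$, $\cs=3.2$, $\dmax=2$, $\ubmax=1.5$ and the bounds $\hmax=\pmax=1$. Test~\eqref{eq:test} reads $11.52>9$. We find $a=2.0375$ and $\kn=\ks=2$, so $\lambda\approx0.536$ and $\Lambda\approx4.702$. This agrees with the rate $0.54$ reported there. With coefficients rounded to three decimals, the norm in our proof is
\[
\bigl(0.640\,\ninf{x}^p+0.360\,(1.332\,\ninf{w})^p\bigr)^{1/p}
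\]
for finite $p$, and $\max\{\ninf{x},\,1.332\,\ninf{w}\}$ for $p=\infty$.

\section{Conclusion}
Under their original hypotheses, the four contractivity theorems of~\cite{CBR} follow from a scalar invariance argument, two coordinate estimates and the comparison of an average with a $p$-mean. The argument applies to any pair of coupled systems satisfying~\eqref{eq:gains} with positive constants and $a\cs>\kn\ks$. It depends on there being two blocks. With three or more, a shifted comparison matrix need not have rank one, and the general results (a)--(c) remain the natural tools.

\end{document}
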